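# Multilevel Toeplitz Systems with Many Levels Are Almost as Hard as Arbitrary Sparse Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For any fixed $s\ge2$ and any field, it is proved that the inverse of a nonsingular matrix with $L$ nonzero entries is a principal submatrix of the inverse of a scalar $s$-level Toeplitz matrix of order $O(L^{s/(s-1)})$, with an extra factor $\log^2L$ over small finite fields. The Toeplitz matrix is computed in time nearly linear in its order. Hence the complexity exponent of $s$-level Toeplitz systems tends to that of arbitrary sparse systems as $s\to\infty$. Over the reals, an approximate reduction holds with a positive definite Toeplitz matrix whose condition number is polynomial in $L$, in the original condition number and in the inverse accuracy.

**AMS subject classifications:** 15B05, 15A23, 65F05, 68Q17

**Key words:** Multilevel Toeplitz matrices, linear constraints, Kronecker products, sparse matrices, superfast algorithms, reductions.

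## 1. Introduction

A multilevel Toeplitz matrix is defined by linear constraints, one family for each level. Tyrtyshnikov [17], extending the two-level result of [12], proved that such constraints pass to the factors of any minimal approximation by a sum of Kronecker products. The aim of that line of work is fast inversion [13]. Here we ask how much the Toeplitz constraints themselves are worth when a linear system has to be solved.

Write $[n]=\{0,\dots,n-1\}$. An *$s$-level Toeplitz matrix* with level sizes $n_1,\dots,n_s$ has the form
$$T=[t(x-y)],\qquad x,y\in[n_1]\times\dots\times[n_s].$$
Its order is $N=n_1\cdots n_s$, and it is given by fewer than $2^sN$ values of its *generating array* $t$. Throughout, $s$ is fixed, the constants in $O(\cdot)$ depend only on $s$, and $\tilde O(\cdot)$ also hides logarithmic factors. We count field operations and operations with indices. Over an infinite field, a sequence of distinct elements is assumed to be available.

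A product of $T$ by a vector costs $\tilde O(N)$ operations. For $s=1$ the same is true of solving a system [3]. Extensions of Toeplitz solvers and inversion formulas to several levels have long been studied [10, 15, 19]. Displacement methods use the structure of one level and give $\tilde O(N^{1+(\omega-1)(1-1/s)})$ operations, where $\omega$ is an admissible exponent of matrix multiplication [2]. The known negative results, such as [16], concern particular families of preconditioners.

We prove that the difficulty does not depend on the method. For any matrix $M$ of order $n$ with at most $L$ nonzero entries, $L\ge n$, we construct an $s$-level Toeplitz matrix $T$ of order $\tilde O(L^{s/(s-1)})$ with
$$\det T=(\det M)^2 .$$
If $M$ is nonsingular, then $M^{-1}$ is a principal submatrix of $T^{-1}$.

Fix a field. Let $\sigma$ be the infimum of the exponents $a$ such that all nonsingular systems with $L$ nonzero coefficients can be solved in $O(L^a)$ operations. Let $\tau_s$ be the same infimum for nonsingular $s$-level Toeplitz systems, in terms of $N$. Randomization may be allowed in both definitions or in neither. We obtain
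$$\Big(1-\frac1s\Big)\sigma\le\tau_s\le\sigma,\qquad\text{and so}\qquad\lim_{s\to\infty}\tau_s=\sigma. \tag{1.1}$$

Wiedemann's randomized method [20, 8] gives $\sigma\le2$, and we know of no smaller bound. By (1.1), a solver for three-level Toeplitz systems with any exponent below $4/3$ would improve it. Superfast solvers for all $s$ would give $\sigma=1$. Note that (1.1) compares two problems and is not an unconditional superlinear lower bound.

Positive definiteness does not remove the obstacle. In Section 4 we give an approximate reduction to real positive definite matrices with the same number of levels. With more levels, $T$ can be taken to be the moment matrix of a positive measure.

The starting point is that one spare level makes it possible to drop the Toeplitz constraints in any other level, and the spare level can be reused. This yields Kronecker products of arbitrary factors. In turn, Kronecker products of Vandermonde matrices convert Toeplitz structure into diagonal structure.

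The closest earlier work is that of Kyng and Zhang [11], who reduced general sparse systems to several classes of sparse systems related to graph Laplacians. Ye and Lim [21] showed that any complex matrix of order $n$ is a product of $O(n)$ one-level Toeplitz matrices. Factorizations of sparse matrices by means of routing networks appear in [6], and the block diagonal factors used below are those of [7]. We also use the embedding of a matrix product in a convolution (cf. [5]), rearrangeable networks [1], the linearization of matrix products (cf. [18]) and a penalty argument (cf. [9]).

## 2. Products of multilevel Toeplitz matrices

Let $s\ge2$, $k=s-1$ and $m\ge2$. In this section all level sizes equal $m$, and matrices of order $m^k$ are indexed by $[m]^k$ in lexicographic order.

Let $E=e_0e_0^\top$ be of order $m$. The map $X\mapsto X\otimes E$ preserves products and, up to the ordering of indices, borders $X$ with zeros. Note that $E=Z^\top Z$, where $Z=e_{m-1}e_0^\top$ is a Toeplitz matrix.

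**Lemma 2.1.** *Let a matrix $Y$ of order $m^k$ satisfy the Toeplitz constraints in all levels except possibly one. Then $Y\otimes E$ is a product of eight $s$-level Toeplitz matrices.*

*Proof.* Let the exceptional level be the first, so that
$$Y_{(a,x),(a',y)}=\eta(a,a',x-y),\qquad a,a'\in[m],\quad x,y\in[m]^{k-1}.$$
Define an $s$-level Toeplitz matrix $T_Y$ by
$$t(-a',\delta,a)=\eta(a,a',\delta),$$
with all other values of $t$ equal to zero. Let $E_1$ and $E_s$ be the diagonal projectors onto the indices whose first and last coordinate, respectively, is zero. Each is a product of two $s$-level Toeplitz matrices.

The matrix $R_Y=E_1T_YE_s$ has the entry $Y_{(a,x),(a',y)}$ in row $(0,x,a)$ and column $(a',y,0)$, and zeros elsewhere. Applying the same construction to the identity matrix, we find
$$Y\otimes E=R_I^\top R_Y=E_s\,T_I^\top E_1\,T_Y\,E_s. \qquad\square$$

In particular, the lemma applies to $I\otimes\dots\otimes U\otimes\dots\otimes I$ with an arbitrary $U$.

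Call $X$ a *fiber matrix* in direction $l$ if $X_{xy}=0$ unless $x$ and $y$ agree in all coordinates other than the $l$th. Up to ordering, it is block diagonal with $m^{k-1}$ arbitrary blocks of order $m$.

**Lemma 2.2.** *Let the field have more than $m$ elements. For any fiber matrix $X$, the matrix $X\otimes E$ is a product of $8(2k-1)$ $s$-level Toeplitz matrices, which can be computed in $\tilde O(m^s)$ operations.*

*Proof.* Let the direction be the first. Take distinct nonzero elements $z_0,\dots,z_{m-1}$ and the nonsingular Vandermonde matrices $V=[z_i^{\,x}]_{x,i\in[m]}$ and $W=[z_i^{-y}]_{i,y\in[m]}$. The matrix
$$Y=(I\otimes V\otimes\dots\otimes V)\,X\,(I\otimes W\otimes\dots\otimes W)$$
has the entries
$$Y_{(a,x),(a',y)}=\sum_{i\in[m]^{k-1}}X_{(a,i),(a',i)}\prod_{l=1}^{k-1}z_{i_l}^{\,x_l-y_l}. \tag{2.1}$$
Thus Lemma 2.1 applies to $Y$. It also applies to the $2(k-1)$ matrices, each with a single Kronecker factor $V^{-1}$ or $W^{-1}$, that recover $X$ from $Y$.

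The inverses of $V$ and $W$ cost $O(m^2)$ operations. The sums (2.1) are evaluated one direction at a time. This takes $O(m^k)$ products of transposed Vandermonde matrices by vectors, at $\tilde O(m)$ operations each [14]. $\square$

A matrix is called *monomial* here if each row and each column has at most one nonzero entry. The next lemma is the classical rearrangement argument [1].

**Lemma 2.3.** *Let $m$ be a power of two. A monomial matrix of order $m^k$ is a product of $2k-1$ fiber matrices in the directions $1,\dots,k,\dots,1$. They can be found in $\tilde O(m^k)$ operations.*

*Proof.* A diagonal matrix can be absorbed in a fiber matrix, so it suffices to treat a permutation. The case $k=1$ is trivial.

For $k>1$, write the permutation as $(a,x)\mapsto(a',x')$ with $a,a'\in[m]$. For each $(a,x)$ draw an edge from $x$ to $x'$. This gives an $m$-regular bipartite multigraph on two copies of $[m]^{k-1}$. Taking alternate edges of Euler tours halves the degree, so $\log_2m$ rounds split the graph into $m$ perfect matchings. If the edge of $(a,x)$ lies in the matching $j$, use the route
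$$(a,x)\mapsto(j,x)\mapsto(j,x')\mapsto(a',x').$$
The outer maps are permutations changing only the first coordinate. For each $j$, the middle map is a permutation of $[m]^{k-1}$. Apply induction to these $m$ permutations simultaneously. $\square$

**Theorem 2.1.** *Let $m$ be a power of two and let the field have more than $m$ elements. If $X$ is of order $m^{s-1}$ and has at most $m^{s-1}$ nonzero entries, then $X\otimes E$ is a product of at most $160s^2$ $s$-level Toeplitz matrices of order $m^s$. They can be computed in $\tilde O(m^s)$ operations.*

*Proof.* Let $\Sigma$ be the lower triangular matrix of ones of order $m^k$, and let $\Delta=\Sigma^{-1}$ be the matrix of first differences. Both are Toeplitz. They are also $k$-level Toeplitz, since the lexicographic number of a multi-index is a linear function of it.

Let $j_0<\dots<j_{p-1}$ be the indices of the nonzero columns of $X$. Number the nonzero entries column by column, starting from zero, and let $a_i$ be the number of the first entry in column $j_i$. Define monomial matrices by $P'e_{j_i}=e_i$ and $Pe_i=e_{a_i}$ for $i<p$, with all other columns zero. Put
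$$C=\Sigma P\Delta P'.$$
If the entry number $q$ lies in column $j_i$, then
$$(Cv)_q=v_{j_0}+(v_{j_1}-v_{j_0})+\dots+(v_{j_i}-v_{j_{i-1}})=v_{j_i}.$$
Numbering the entries row by row gives an analogous matrix $\widehat C$ for the rows.

Let $Q$ be the monomial matrix that holds each nonzero entry of $X$ at the position given by its number in the row ordering and its number in the column ordering. Then $w^\top Xv=(\widehat Cw)^\top Q\,(Cv)$ for all $v,w$, so
$$X=\widehat C^{\top}QC .$$
This product has five monomial factors and four Toeplitz factors. Take the Kronecker product of the former with $E$ and of the latter with $I$. By Lemmas 2.2 and 2.3, the total number of Toeplitz factors is $40(2k-1)^2+4\le160s^2$. $\square$

Remark that, for a bounded number of factors, the order in Theorem 2.1 is optimal up to a constant. Let a product $D$ of $\ell$ $s$-level Toeplitz matrices of order $N\ge2$, with common level sizes, be diagonal with $L$ nonzero entries, all distinct. Let $S$ be the shift along the longest level. The commutator of $S$ with each factor has rank at most $2N^{1-1/s}$. The rank of $SD-DS$ is the number of pairs of neighbours in that level with different diagonal entries, which is at least $L/2$. Hence $N\ge(L/4\ell)^{s/(s-1)}$.

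## 3. Inverses of multilevel Toeplitz matrices

A block matrix will be called a *mosaic* if all its blocks are $s$-level Toeplitz matrices on $[m]^s$. No relation between the blocks is required. We first embed a mosaic in a scalar Toeplitz matrix without adding levels.

**Lemma 3.1.** *Let $s\ge2$ and let $G$ be a mosaic with $b\times b$ blocks. There is an $s$-level Toeplitz matrix $K$ of order $(40b+1)^2m^s$, whose entries are zeros, ones and entries of $G$, such that*
$$\det(I-K)=\det(I-G)^2 .$$
*If $I-G$ is nonsingular, then $(I-G)^{-1}$ is, up to the ordering of indices, a principal submatrix of $(I-K)^{-1}$.*

*Proof.* Let $g_{ij}$, $i,j\in[b]$, be the generating arrays of the blocks. Put $h=2m$ and $u=2bh$. The first two levels of $K$ have size $10u+m$, and the others have size $m$. A pair $(\alpha,\beta)$ will stand for the vector $(\alpha,\beta,0,\dots,0)\in\mathbb Z^s$. The generating array of $K$ vanishes outside the following distinct vectors, called *steps*.

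| Type | Vector | Value |
|---|---|---|
| $\mathsf D$ | $(6u+ih,\ 6u-jh)+\delta$, where $i,j\in[b]$ and $\lVert\delta\rVert_\infty<m$ | $g_{ij}(\delta)$ |
| $\mathsf V$ | $(-4u,\ -10u)$ | $1$ |
| $\mathsf C$ | $(8u-ih,\ 8u+ih)$, where $i\in[b]$ | $1$ |
| $\mathsf H$ | $(-10u,\ -4u)$ | $1$ |

Consider the directed graph on the index box with an edge $q\to p$ whenever $p-q$ is a step, even if its value is zero. We will find all strongly connected components of this graph.

For $i\in[b]$ and $x\in[m]^s$, the graph contains the path
$$(6u+ih,10u)+x\ \xrightarrow{\mathsf V}\ (2u+ih,0)+x\ \xrightarrow{\mathsf C}\ (10u,8u+ih)+x\ \xrightarrow{\mathsf H}\ (0,4u+ih)+x. \tag{3.1}$$
These paths are disjoint. The end of the path $(j,y)$ is joined to the beginning of the path $(i,x)$ by a step $\mathsf D$ of value $g_{ij}(x-y)$. Together, these paths and edges form a strongly connected subgraph $\Gamma$ with the matrix
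$$K_\Gamma=\begin{bmatrix}0&0&0&I\\G&0&0&0\\0&I&0&0\\0&0&I&0\end{bmatrix}.$$

Now take any closed walk and write the periodic sequence of its types. In the first two coordinates, the steps $\mathsf D$ and $\mathsf C$ differ from $(6u,6u)$ and $(8u,8u)$ by less than $u/2$. Let $*$ denote either of these two types. Each of the words
$$**,\quad\mathsf{VV},\quad\mathsf{VH},\quad\mathsf{HV},\quad\mathsf{HH};$$
$$\mathsf V{*}\mathsf V,\quad\mathsf H{*}\mathsf H;$$
$$\mathsf{CVC},\quad\mathsf{CHC},\quad\mathsf{HDVDH},\quad\mathsf{VDHDV}$$
changes one coordinate by more than $11u$, which exceeds the size of the box. So none of them occurs.

By the first line, the types $\{\mathsf D,\mathsf C\}$ alternate with $\{\mathsf V,\mathsf H\}$. By the second, $\mathsf V$ alternates with $\mathsf H$. By the third, $\mathsf D$ alternates with $\mathsf C$. Therefore every closed walk repeats either $\mathsf{DVCH}$ or $\mathsf{CVDH}$.

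After a step $\mathsf V$ the second coordinate lies in $[m]$, and after a step $\mathsf H$ the first one does. Hence every segment $\mathsf{VCH}$ is one of the paths (3.1), and every closed walk of the first kind lies in $\Gamma$. Any closed walk through a vertex of $\Gamma$ can be concatenated with a closed walk in $\Gamma$ that contains $\mathsf{DV}$. The result is of the first kind and so lies in $\Gamma$. Thus $\Gamma$ is a strongly connected component, and it contains all edges between its vertices.

Reflecting the box in its centre and reversing the edges preserves each step and exchanges the two kinds of closed walks. So the walks of the second kind form one more component, with the matrix $K_\Gamma^\top$. All other components are single vertices without loops.

Ordering the components topologically makes $I-K$ block triangular, with the diagonal blocks $I-K_\Gamma$, $I-K_\Gamma^\top$ and ones. Finally, $\det(I-K_\Gamma)=\det(I-G)$, and the leading block of $(I-K_\Gamma)^{-1}$ is $(I-G)^{-1}$. $\square$

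**Theorem 3.1.** *Let $s\ge2$. Let $M$ be a matrix of order $n$ over a field $\mathbb F$ with at most $L$ nonzero entries, where $L\ge\max(n,2)$. There is an $s$-level Toeplitz matrix $T$ over $\mathbb F$ with $\det T=(\det M)^2$ such that, if $M$ is nonsingular, $M^{-1}$ is a principal submatrix of $T^{-1}$. Its order is*
$$N=O\big(L^{s/(s-1)}\big)$$
*if $\mathbb F$ has at least $4L^{1/(s-1)}$ elements, and $N=O(L^{s/(s-1)}\log^2L)$ otherwise. The generating array of $T$ and the positions of the submatrix are computed in $\tilde O(N)$ operations.*

*Proof.* Let $m$ be the least power of two with $m^k\ge2L$, so that $m<4L^{1/k}$. Border $I-M$ with zeros to a matrix $X$ of order $m^k$. If $|\mathbb F|>m$, Theorem 2.1 gives
$$X\otimes E=G_\ell\cdots G_1,\qquad\ell=O(1), \tag{3.2}$$
with $s$-level Toeplitz factors. In this case put $e=1$.

Otherwise apply Theorem 2.1 over the smallest extension of $\mathbb F$ with more than $m$ elements. It has degree $e=O(\log m)$ and at most $m^2$ elements, so it can be constructed by exhaustive search. Replace each of its elements by the $e\times e$ matrix of multiplication by that element. The factors become mosaics over $\mathbb F$ with $e\times e$ blocks, and their product becomes $I_e\otimes X\otimes E$. Keep only the first block column of $G_1$ and the first block row of $G_\ell$. We again obtain (3.2), now with mosaic factors.

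In both cases define a mosaic $G$ with $b=O(e)$ block rows by
$$(Gy)_0=G_\ell\,y_{\ell-1},\qquad(Gy)_i=G_i\,y_{i-1},\quad1\le i<\ell. \tag{3.3}$$
The part of $I-G$ corresponding to $y_1,\dots,y_{\ell-1}$ is unit triangular. Its Schur complement is $I-X\otimes E$, which equals $M\oplus I$ up to ordering. Therefore $\det(I-G)=\det M$, and $(I-G)^{-1}$ contains $M^{-1}$ in its leading block when $M$ is nonsingular.

It remains to take $T=I-K$ from Lemma 3.1. The indices of the leading block are merely translated there, so their order is kept. $\square$

A *linear program* here means a straight-line program in which each instruction forms a linear combination of two inputs or earlier results.

**Corollary 3.1.** *Let the map $x\mapsto Mx$ be given by a linear program of length at most $L$, where $L\ge\max(n,2)$. Then the conclusions of Theorem 3.1 hold with $N=\tilde O(L^{s/(s-1)})$.*

*Proof.* The results $y$ of the instructions satisfy $y=Bx+Cy$ with a strictly lower triangular $C$. The outputs are $Mx=D_0x+Dy$, where $D_0$ and $D$ select coordinates. The matrix
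$$\begin{bmatrix}D_0&D\\-B&I-C\end{bmatrix} \tag{3.4}$$
has order $O(L)$ and $O(L)$ nonzero entries, and the Schur complement of its unit triangular block is $M$. Apply Theorem 3.1 to it. $\square$

**Corollary 3.2.** *The relations (1.1) hold over any field, for all $s\ge2$.*

*Proof.* To solve $Mx=f$, extend $f$ by zeros, solve one system with the matrix $T$, and read off $x$. Since $\tau_s\ge1$, the cost of constructing $T$ does not affect the exponent. Hence $\sigma\le\tau_s\,s/(s-1)$.

Conversely, the product of an $s$-level Toeplitz matrix by a vector consists of some coefficients of a product of two univariate polynomials of degree $O(N)$. The bilinear algorithm of [4], with one operand fixed, is a linear program of length $\tilde O(N)$ that can be constructed in $\tilde O(N)$ operations. Then (3.4) gives a sparse system with $\tilde O(N)$ nonzero coefficients, and so $\tau_s\le\sigma$. $\square$

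Remark that Lemmas 2.1 and 3.1 alone cover the matrices
$$M=\sum_{t=1}^rU_t\otimes V_t\otimes\dots\otimes W_t$$
with $s-1$ unconstrained factors of order $m$, over any field. Indeed, $X=I-M$ is a sum of $r+1$ Kronecker products. Placing their factorizations in parallel gives (3.2) with mosaics of at most $r+1$ block rows and columns. Thus $M^{-1}$, if it exists, is a submatrix of the inverse of an $s$-level Toeplitz matrix of order $O(r^2m^s)$.

## 4. Positive definite multilevel Toeplitz matrices

In this section $\|\cdot\|$ is the spectral norm, and roots of unity are treated as available constants. The matrix $M$ is real, of order $n$, with at most $L$ nonzero entries, where $L\ge\max(n,2)$. We assume that
$$\|M\|\le1,\qquad\|M^{-1}\|\le\kappa \tag{4.1}$$
with a known $\kappa$. The number $m$ is the same as in the proof of Theorem 3.1.

A *full convolution* maps an array $y$ on $[m]^s$ to $\varphi*y$ without truncation. Only arrays $\varphi$ supported in $\{-m,\dots,m\}^s$ will be used, so the result lies in the cube $\{-m,\dots,2m-1\}^s$.

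**Lemma 4.1.** *There is a real matrix $B$ with $b\times b$ blocks, $b=O(1)$, each a full convolution, such that $A=B^\top B$ is a mosaic and*
$$\gamma I\preceq A\preceq I,\qquad\gamma^{-1}=\kappa^2L^{O(1)},\qquad M^{-1}=P_0A^{-1}Q_0,\qquad\|P_0\|,\|Q_0\|\le1 .$$
*The generating arrays are computed, and $P_0,Q_0$ are applied to a vector, in $\tilde O(m^s)$ operations.*

*Proof.* Construct $G$ as in (3.3), using the extension $\mathbb C$ of $\mathbb R$ and taking the $m$th roots of unity as the nodes in Lemma 2.2. Then $G$ has $O(1)$ blocks, and its entries are bounded by $L^{O(1)}$. Put $\Phi=I-G$. Since $\ell=O(1)$, the elimination used after (3.3) gives $\|\Phi^{-1}\|\le\kappa L^{O(1)}$.

Replace each block of $\Phi$ by the full convolution with its generating array. The output cube consists of $[m]^s$ and $3^s-1$ translates of it. For each block row and each of these translates, introduce a new unknown array on $[m]^s$, shifted to that translate and added to the output. A shift is also a full convolution. Up to the ordering of rows, the resulting matrix is
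$$B_0=\begin{bmatrix}\Phi&0\\\Psi&I\end{bmatrix}.$$
Hence $\|B_0\|\le\beta$ for a known $\beta=L^{O(1)}$ with $\beta\ge1$, and $\|B_0^{-1}\|\le\kappa L^{O(1)}$. Also $M^{-1}=P_0B_0^{-1}P_0^\top$, where $P_0$ selects coordinates.

Set $B=B_0/\beta$ and $Q_0=B^\top P_0^\top/\beta$. The scalar product of two shifted arrays depends only on the difference of the shifts, so $A$ is a mosaic. The operation counts follow from the fast Fourier transform. $\square$

**Lemma 4.2.** *Let $T_0,T_1$ be Hermitian, let $0<\gamma,\varepsilon\le1$, and let $c,\Lambda\ge1$. Assume that the nonzero eigenvalues of $T_0$ lie in $[1/c,1]$, that $\|T_1\|\le\Lambda$, and that the compression $\widehat A$ of $T_1$ to $\ker T_0$ satisfies $\widehat A\succeq\gamma I$. Put*
$$T=T_1+c(\Lambda+\lambda)T_0,\qquad\lambda=\frac{2\Lambda^2}{\gamma^2\varepsilon}.$$
*Then $T$ is positive definite, $\|T^{-1}\|\le3/\gamma$, and the compression of $T^{-1}$ to $\ker T_0$ differs from $\widehat A^{-1}$ by at most $\varepsilon$ in norm.*

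*Proof.* With respect to $\ker T_0$ and its orthogonal complement,
$$T=\begin{bmatrix}\widehat A&R\\R^*&C\end{bmatrix},\qquad\|R\|\le\Lambda,\qquad C\succeq\lambda I .$$
The Schur complement $S=\widehat A-RC^{-1}R^*$ satisfies $\|S-\widehat A\|\le\gamma^2\varepsilon/2$. Hence $S\succeq(\gamma/2)I$ and $\|S^{-1}-\widehat A^{-1}\|\le\varepsilon$. By the block inversion formula, the leading block of $T^{-1}$ is $S^{-1}$, and
$$\|T^{-1}\|\le\|C^{-1}\|+\big(1+\|RC^{-1}\|^2\big)\|S^{-1}\|\le3/\gamma. \qquad\square$$

**Theorem 4.1.** *Let $s\ge2$ and $0<\varepsilon\le1$, and let $M$ satisfy (4.1). There are a real symmetric positive definite $s$-level Toeplitz matrix $T$ of order $N=O(L^{s/(s-1)})$ and matrices $P,Q$ of norm at most one such that*
$$\|M^{-1}-PT^{-1}Q\|\le\varepsilon,\qquad\|T\|,\ \|T^{-1}\|\le(L\kappa/\varepsilon)^{O(1)}. \tag{4.2}$$
*The generating array of $T$ is computed, and $P,Q$ are applied to a vector, in $\tilde O(N)$ operations.*

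*Proof.* Take $A$ from Lemma 4.1, with blocks $A_{qp}$ and generating arrays $a_{qp}$, where $1\le p,q\le b$. Put $c=2b+1$ and $h=2m$. The first two levels of $T$ have size $(c-1)h+m$, and the others have size $m$.

Write each index as $h(\alpha,\beta)+x$ with $x_1,x_2\in[h]$, and call $\alpha-\beta\bmod c$ its *class*. If $x\in[m]^s$, the pair $(\alpha,\beta)$ runs over all of $[c]^2$. Otherwise one of $\alpha,\beta$ does not take the value $c-1$.

Let $T_0=I-\Pi$, where the generating array of $\Pi$ equals $1/c$ at the vectors $h(\alpha,\beta)$ with $\alpha\equiv\beta\pmod c$ and vanishes elsewhere. Then $T_0$ is a direct sum of matrices $I-\mathbf 1\mathbf 1^\top/c$, one for each $x$ and each class. Such a matrix has order $c$ if $x\in[m]^s$, and a smaller order otherwise. Thus the nonzero eigenvalues of $T_0$ lie in $[1/c,1]$. Its kernel has an orthonormal basis $v_{a,x}$, where $a\in\mathbb Z_c$ and $x\in[m]^s$, and $v_{a,x}$ is $c^{-1/2}$ times the indicator of the corresponding indices.

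For $0\le p,q\le c$ and an array $g$ on $\|\delta\|_\infty<m$, let $T(p,q,g)$ be the Toeplitz matrix whose generating array equals $c\,g(\delta)$ at $h(c-p,c-q)+\delta$ and vanishes elsewhere. The shift by $(c-p,c-q)$ keeps a point of $[c]^2$ in this square exactly when the point lies in $[p]\times[q]$. Therefore the compression of $T(p,q,g)$ to $\ker T_0$ is
$$\sum_{d\in\mathbb Z}\nu_{p,q}(d)\;e_{d+q-p}\,e_d^\top\otimes[g(x-y)],$$
where the subscripts of the unit vectors are taken modulo $c$ and
$$\nu_{p,q}(d)=\#\{(\alpha,\beta)\in[p]\times[q]:\ \alpha-\beta=d\}.$$

The difference $\nu_{p+1,q+1}-\nu_{p,q}$ is the indicator of the interval $-q\le d\le p$. Hence, for $1\le p,q\le b$, the matrix
$$T(p+1,q+1,a_{qp})-2T(p,q,a_{qp})+T(p-1,q-1,a_{qp}) \tag{4.3}$$
has the compression $(e_qe_p^\top+e_{-p}e_{-q}^\top)\otimes A_{qp}$. If $g_0$ generates the identity, then $T(1,1,g_0)$ has the compression $e_0e_0^\top\otimes I$.

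Add this last matrix to the sum of all the matrices (4.3). The compression of the total is $A\oplus A'\oplus I$, supported on the classes $\{1,\dots,b\}$, $\{-1,\dots,-b\}$ and $\{0\}$. The block $(p,q)$ of $A'$ is
$$A_{qp}=A_{pq}^\top=JA_{pq}J,$$
where $J$ reverses the order of the indices. So $A'$ has the same spectrum as $A$.

Let $T_1$ be the symmetric part of the total. It is $s$-level Toeplitz and has the same compression. Its entries are $O(1)$, so $\|T_1\|=O(N)$. Apply Lemma 4.2, and put $P=P_0U^\top$ and $Q=UQ_0$, where the columns of $U$ are the vectors $v_{a,x}$ with $1\le a\le b$. $\square$

For $s\ge2$, a positive definite $s$-level Toeplitz matrix need not come from a positive measure. Call $T$ a *moment matrix* if
$$T_{xy}=\int\zeta^{\,y-x}\,d\mu(\zeta)$$
for a positive measure $\mu$ on the torus. Equivalently, $f^*Tf=\int|\hat f|^2d\mu$, where $\hat f(\zeta)=\sum_xf_x\zeta^x$. These are the covariance matrices of stationary fields on a grid, and they include the normal matrices of weighted trigonometric least squares problems.

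**Theorem 4.2.** *For any $\theta>0$ there is a number $s'$ with the following property. For every $M$ satisfying (4.1) and every $0<\varepsilon\le1$, there are a complex positive definite $s'$-level moment matrix $T$ of order $N=O(L^{1+\theta})$ and matrices $P,Q$ of norm at most one that satisfy (4.2). The operation counts are as in Theorem 4.1, and all constants depend only on $\theta$.*

*Proof.* Choose $s$ with $1/(s-1)\le\theta$ and take $A=B^\top B$ from Lemma 4.1. Its number $b$ of block rows depends only on $s$. Parseval's identity on the grid $\zeta_1^{3m}=\dots=\zeta_s^{3m}=1$ gives
$$y^*Ay=\sum_{(a,\zeta)}|a^\top\hat y(\zeta)|^2,\qquad\hat y=(\hat y_1,\dots,\hat y_b)^\top .$$
The sum is over $O(m^s)$ pairs, with $a\in\mathbb C^b$ and $\zeta$ on the grid. The diagonal entries of $A$ are at most one, so $|a_j|\le1$.

Replacing every $a$ by $\bar a$ gives a form $A'$ with the same bounds as $A$, since this amounts to reversing and conjugating the arrays $y_j$. Make the unitary substitution $y=(p+\mathrm iq)/\sqrt2$, $y'=(p-\mathrm iq)/\sqrt2$. Then
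$$|a^\top\hat y|^2+|\bar a^\top\hat y'|^2=\big|(\operatorname{Re}a)^\top\hat p-(\operatorname{Im}a)^\top\hat q\big|^2+\big|(\operatorname{Im}a)^\top\hat p+(\operatorname{Re}a)^\top\hat q\big|^2 .$$
In the variables $(f_1,\dots,f_{2b})=(p,q)$, the form of $A\oplus A'$ is therefore
$$\sum_{(\xi,\zeta)}\Big|\sum_{j=1}^{2b}\xi_j\hat f_j(\zeta)\Big|^2,\qquad\xi\in[-1,1]^{2b}. \tag{4.4}$$

Add $2b$ levels of size two, with variables $w_1,\dots,w_{2b}$, so that $s'=s+2b$. In each new level use the orthonormal polynomials
$$\psi_0(w)=\frac{1+w}{\sqrt2},\qquad\psi_1(w)=\frac{\mathrm i(1-w)}{\sqrt2}.$$
A vector on the enlarged box corresponds to a polynomial
$$F(\zeta,w)=\sum_{S\subseteq\{1,\dots,2b\}}F_S(\zeta)\prod_{j\in S}\psi_1(w_j)\prod_{j\notin S}\psi_0(w_j).$$

Let $T_0$ be the orthogonal projector with the form $\sum_{|S|\ne1}\|F_S\|^2$. At the point with $w_j=-1$ for $j\in S$ and $w_j=1$ otherwise, we have $|F|^2=2^{2b}|F_S|^2$. Averaging over the grid in $\zeta$ shows that $T_0$ is a moment matrix. We identify its kernel with the vectors $(f_1,\dots,f_{2b})$ by $\hat f_j=F_{\{j\}}$.

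For each term of (4.4), place the mass $\prod_j\big((1+\xi_j^2)/2\big)\le1$ at the point $(\zeta,w)$ with
$$w_j=\frac{1+\mathrm i\xi_j}{1-\mathrm i\xi_j}.$$
Let $T_1$ be the moment matrix of this measure. Since $\psi_1(w_j)=\xi_j\psi_0(w_j)$ and $|\psi_0(w_j)|^2=2/(1+\xi_j^2)$, the compression of $T_1$ to $\ker T_0$ has the form (4.4).

The total mass is $O(N)$, so $\|T_1\|=O(N^2)$. The moments are computed by $O(1)$ fast Fourier transforms on the grid. Apply Lemma 4.2, and put $P=P_0U^*$ and $Q=UQ_0$, where $U$ is the isometry taking $y$ to the vector of $\ker T_0$ that corresponds to $(y,y')=(y,0)$. $\square$

**Corollary 4.1.** *Let $s\ge2$ and $\tau\ge1$. Assume that all real positive definite $s$-level Toeplitz systems can be solved with relative error $\delta$ in $O(N^\tau\log^a(N\operatorname{cond}(T)/\delta))$ operations, for a fixed $a$. Then, for a fixed $a'$, every system $Mx=f$ satisfying (4.1) can be solved with relative error $\varepsilon$ in*
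$$O\big(L^{\tau s/(s-1)}\log^{a'}(L\kappa/\varepsilon)\big)$$
*operations.*

*Proof.* Use Theorem 4.1 with $\varepsilon/2$. Solve $Ty=Qf$ with a relative error $\delta=(L\kappa/\varepsilon)^{-O(1)}$ such that $\delta\|T^{-1}\|\le\varepsilon/2$, and return $Py$. The error is at most $\varepsilon\|f\|\le\varepsilon\|x\|$. $\square$

We close with two consequences for the design of algorithms. First, the matrix $T$ of Theorem 3.1 does not depend on the right-hand side. So a multilevel analogue of the Gohberg–Semencul formula that applied $T^{-1}$ in $\tilde O(N)$ operations, even after unlimited preprocessing, would apply the inverse of every nonsingular sparse matrix in $\tilde O(L^{s/(s-1)})$ operations.

Second, unless general sparse systems admit subquadratic solvers, a superfast method for three or more levels must use more than the Toeplitz constraints and positive definiteness. Low tensor rank, as in [12, 13, 17], is one such additional assumption, and our construction does not impose it on $T$.
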